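# Disagree to Any Order: Optimal Risk Certificates from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A disagreement bound certifies a trained model by adding two terms: a bound on the risk of a surrogate predictor, and the disagreement of the two models on $m$ unlabeled points. We strengthen the bound of Bazinet, Zantedeschi and Germain (2026) by letting the surrogate be any statistic of $k$ labeled examples, a predictor being the case $k=1$. The new bound covers every bounded loss without extra labels. Its disagreement term approaches the best label-free value at rate $m^{-1/2}\log m$. The gain is strict: on a binary problem where our bound is asymptotically exact, the earlier bound is asymptotically vacuous, however its surrogate is chosen and certified from the training set. We also show that any certificate that knows the input distribution and has slack $w$ yields a distribution-free certificate with slack arbitrarily close to $2w$. This uses the same labels and an unlabeled sample whose size does not depend on the model class. The factor 2 is optimal.

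## 1 Introduction

Large neural networks generalize far better than their complexity suggests, and bounds applied directly to a deployed network rarely say anything useful. Unlabeled data offer a way around this. One certifies a second, more tractable model, and then measures how often the two disagree.

Kääriäinen (2005) used this idea to derandomize cross-validation bounds. Bazinet et al. (2026) developed it for deep networks and for losses beyond the zero-one loss, with surrogates from sample compression, model compression and PAC-Bayes theory. Göring et al. (2026) obtained tighter numbers on CIFAR10 with cross-fitted surrogates. All these works compare the target with the surrogate one example at a time. This raises two questions. Does such a comparison lose information? How tight can a certificate based on unlabeled data be?

In this paper, we answer both by comparing the target with a statistic of several examples, under the least favorable labeling of the unlabeled set. Table 1 situates the result.

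*Table 1: Disagreement certificates. The last column gives their limiting value on the problem of Theorem 7, where the true risk is 1/2.*

| | Surrogate | Losses handled without extra labels | Value |
|---|---|---|---|
| Kääriäinen (2005) | randomized classifier | zero-one | 1 |
| Bazinet et al. (2026) | predictor or posterior | zero-one, Lipschitz | 1 |
| Göring et al. (2026) | cross-fitted network | zero-one | 1 |
| **This paper** | any bounded statistic | all bounded losses | **1/2** |

Section 3 presents the new bound (Theorem 3) and the comparison with certificates that know the input distribution (Theorem 6). Section 4 proves that the improvement is strict and that the factor 2 is optimal. The results are statistical: the certificates are defined by maximizations that we do not know how to perform efficiently.

## 2 Background and Notation

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y$ has $C\ge2$ elements. The loss $\ell:\mathbb R^C\times\mathcal Y\to[0,1]$ is arbitrary, and other bounded losses can be rescaled. For a distribution $D$ on $\mathcal Z$, the true loss of a predictor $f$ is $\mathcal L_D(f)$, and its empirical loss on a sample $S$ is $\widehat{\mathcal L}_S(f)$. We write $\mu$ for the marginal of $D$ on $\mathcal X$, and $\mathcal K_\mu$ for the set of all distributions on $\mathcal Z$ with that marginal. All functions are assumed measurable.

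The target $f$ may depend in any way on the training set $S\sim D^n$. The unlabeled set $U=(x_1,\dots,x_m)\sim\mu^m$ is independent of $(S,f)$. The *slack* of a certificate is the amount by which it exceeds $\mathcal L_D(f)$.

A *statistic of order $k$* is a bounded function $\Phi:\mathcal Z^k\to\mathbb R$. Its mean under $D^k$ is denoted $\Phi(D)$. For $\mathbf y\in\mathcal Y^m$, let $U^{\mathbf y}$ be $U$ labeled by $\mathbf y$, and let $\widehat\Phi(U^{\mathbf y})$ be the average of $\Phi$ over all $k$-tuples with distinct indices. Define

$$M_U(\Phi)=\max_{\mathbf y\in\mathcal Y^m}\widehat\Phi(U^{\mathbf y}),\qquad M_\mu(\Phi)=\sup_{D'\in\mathcal K_\mu}\Phi(D').$$

Computing $M_U(\Phi)$ requires no labels.

### 2.1 Disagreement Bounds

Let $\overline{\mathrm{Bin}}(j,m,\delta)$ be the largest $p$ for which a Binomial$(m,p)$ variable is at most $j$ with probability at least $\delta$. The following is the result that we improve.

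**Theorem 1 (Bazinet et al., 2026).** *Consider the zero-one loss and two predictors $f,h$ independent of $U$. Let $j$ count the points of $U$ on which their predicted classes differ. With probability at least $1-\delta$,*
$$\mathcal L_D(f)\le\mathcal L_D(h)+\overline{\mathrm{Bin}}(j,m,\delta).$$

The same paper treats losses that are Lipschitz in the softmax output. For other losses, it requires a held-out labeled set.

### 2.2 Certificates With a Known Marginal

No amount of unlabeled data reveals more than $\mu$ itself. We therefore take as a benchmark the certificates that are built for one marginal and need not be correct for any other.

**Definition 2.** *Let $\mathcal F$ be a countable class of targets and $w:\mathcal F\to[0,1]$. A function $B:\mathcal Z^n\times\mathcal F\to[0,1]$ is a $(w,\gamma)$-oracle certificate for $\mu$ if, for every $D\in\mathcal K_\mu$,*
$$\Pr_{S\sim D^n}\big(\forall f\in\mathcal F:\ \mathcal L_D(f)\le B(S,f)\le\mathcal L_D(f)+w(f)\big)\ge1-\gamma .$$

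Countability serves only to ensure measurability. Asking for all $f$ at once is no restriction on a certificate meant for arbitrary training algorithms, since an algorithm may return a violating target. Randomized certificates, including those that draw unlabeled points, are covered as well. Where the median over the randomness violates an inequality, the certificate violates it with probability at least $1/2$. Passing to the median thus at most doubles $\gamma$.

### 2.3 Other Theoretical Frameworks

Maximizing over unknown labels goes back at least to Bax (1998). It also underlies the work of Bax and Callejas (2008) and Balsubramani and Freund (2015). For binary labels and a known marginal, Hu et al. (2022) characterize the sample complexity of simultaneous estimation up to factors polynomial in the accuracy. Requiring validity under every marginal and good performance under a given one is the format of testable learning (Rubinfeld and Vasilyan, 2023); see also Dughmi and Pour (2026).

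Finally, $M_U(\Phi)$ is the optimum of a randomly subsampled dense constraint satisfaction problem. The analyses of such problems known to us give an error of order $m^{-1/4}$ for fixed $k$ and $C$, up to logarithms (Alon et al., 2003; Mathieu and Schudy, 2008). Lemma 4 below gives $m^{-1/2}\log m$.

## 3 Higher-Order Disagreement Bounds

A *surrogate of order $k$* is a statistic $G:\mathcal Z^k\to[0,1]$. Its empirical and true disagreements with $f$ are

$$d_U(f,G)=\max_{\mathbf y\in\mathcal Y^m}\big[\widehat{\mathcal L}_{U^{\mathbf y}}(f)-\widehat G(U^{\mathbf y})\big],\qquad d_\mu(f,G)=\sup_{D'\in\mathcal K_\mu}\big[\mathcal L_{D'}(f)-G(D')\big].$$

**Bound sketch.** *With high probability, $\mathcal L_D(f)$ is at most $G(D)+d_U(f,G)$ plus a sampling error.*

**Use case #1: Certifying a property of the labels.** The training set may reveal that the labels have some structure without identifying a predictor that exploits it. A surrogate of higher order can express such structure, and $G(D)$ can be bounded by cutting $S$ into blocks of size $k$. Section 4.1 gives an example.

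**Use case #2: Certifying a heuristic.** Any estimate $B(S,f)$ of the true loss is a statistic of order $n$. Section 3.3 turns it into a rigorous certificate.

All proofs are in Appendix B.

### 3.1 Disagreement With Surrogates of Any Order

Let $\Lambda=1+\ln(2C)$ and
$$\rho(k,m,\delta)=\frac{28\,\Lambda\,k^{3/2}\log_2(4m)+k\sqrt{\ln(1/\delta)}}{\sqrt m}.$$

**Theorem 3.** *Let $f$ be a predictor and $G$ a surrogate of order $k\le m$, both independent of $U$. For every $D$, each of the following holds with probability at least $1-\delta$:*
$$\mathcal L_D(f)\le G(D)+d_U(f,G)+2\sqrt{\frac{k\ln(1/\delta)}{m}},\tag{1}$$
$$d_U(f,G)\le d_\mu(f,G)+2\rho(k,m,\delta).\tag{2}$$
*Conversely, fix $f$ and $G$. Suppose that $\Delta(U)$ satisfies $\mathcal L_D(f)\le G(D)+\Delta(U)$ with probability at least $1-\delta$ for every $D\in\mathcal K_\mu$. Then $\Delta(U)\ge d_\mu(f,G)$ with probability at least $1-\delta$.*

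Thus, for every loss and every surrogate, (1) is the best label-free transfer inequality up to a vanishing error. The substance lies in (2). The maximization ranges over $C^m$ labelings of only $m$ points, so a union bound cannot rule out overfitting. The next lemma does, with no regularity assumption on the statistic.

**Lemma 4.** *For every $\Phi:\mathcal Z^k\to[0,1]$ and $m\ge k$, with probability at least $1-\delta$,*
$$M_U(\Phi)\le M_\mu(\Phi)+\rho(k,m,\delta).$$

The label space enters only through $\ln C$. For sequences of $T$ tokens from a vocabulary of size $V$, this is $T\ln V$.

### 3.2 Disagreement With a Predictor

For $k=1$, the maximization splits over the points of $U$, and sharper tail bounds apply. We record this elementary case to show that the earlier bounds are retained. Let $\mathrm{kl}^{-1}(a,b)=\sup\{p:\mathrm{kl}(a,p)\le b\}$, where $\mathrm{kl}$ is the binary relative entropy.

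**Corollary 5.** *Let $Q$ be a distribution over predictors, independent of $U$. Put*
$$\varphi(x)=\max_y\big[\ell(f(x),y)-\mathbb E_{h\sim Q}\,\ell(h(x),y)\big],$$
*and let $\lambda>0$ be an upper bound on $\varphi$. With probability at least $1-\delta$,*
$$\mathcal L_D(f)\le\mathbb E_{h\sim Q}\mathcal L_D(h)+\lambda\,\mathrm{kl}^{-1}\Big(\frac1{\lambda m}\sum_{i=1}^m\max\{\varphi(x_i),0\},\ \frac{\ln(1/\delta)}m\Big).$$
*If $\varphi$ takes values in $\{0,1\}$, the last term may be replaced by $\overline{\mathrm{Bin}}(\sum_i\varphi(x_i),m,\delta)$.*

For the zero-one loss and a single $h$, the function $\varphi$ is the indicator of disagreement, which gives Theorem 1 exactly. For a $K_\ell$-Lipschitz loss, $\varphi$ is at most $K_\ell$ times the expected $\ell_1$ distance between softmax outputs. Taking $\lambda=2K_\ell$ then gives a bound no larger than the Lipschitz bound of Bazinet et al. The choice $\lambda=1$ is available for every loss.

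### 3.3 Disagreement With an Arbitrary Risk Estimate

Fix any functions $B:\mathcal Z^n\times\mathcal F\to[0,1]$ and $w:\mathcal F\to[0,1]$, with no guarantee attached. Fix $\varepsilon\in(0,1]$ and $r=\lceil2/\varepsilon^2\rceil$. For samples $S_1,S_2$ of size $n$ and $S_3$ of size $r$, define

$$T_0(S_1,S_2)=\sup_{f'\in\mathcal F}\big[B(S_2,f')-B(S_1,f')-w(f')\big],\qquad T_f(S_2,S_3)=\widehat{\mathcal L}_{S_3}(f)-B(S_2,f).$$

The first statistic measures how much the estimate disagrees with a replica of itself. The second measures how much it disagrees with the loss of the target. We evaluate both through the label-free quantile
$$\tau_U^{p}(T)=\min\{t\in\mathbb R:\ M_U(\mathbb 1[T>t])\le p\}.$$

**Theorem 6.** *Let $\delta\in(0,1/2]$ and $\gamma=\delta/10$, and suppose that $\rho(2n+r,m,\gamma)\le\gamma$. Define*
$$\mathrm{Cert}(S,U,f)=B(S,f)+w(f)+\tau_U^{3\gamma}(T_0)+\tau_U^{1/4}(T_f)+\varepsilon .$$
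*For every $D$ and every training algorithm with output $f\in\mathcal F$:*

*(a) With probability at least $1-\delta$, $\ \mathcal L_D(f)\le\mathrm{Cert}(S,U,f)$.*

*(b) If $B$ is a $(w,\gamma)$-oracle certificate for the marginal of $D$, then with probability at least $1-\delta$,*
$$\mathrm{Cert}(S,U,f)\le\mathcal L_D(f)+2w(f)+2\varepsilon .$$

The condition on $m$ holds with $m=\widetilde O\big((n+\varepsilon^{-2})^3\ln^2C/\delta^2\big)$, where $\widetilde O$ hides logarithms of that expression. It involves neither $\mathcal F$ nor $\mu$. The certificate does not retrain the target and is not given $\mu$. When $w$ is constant, it cancels from the formula, so its value need not be known either.

## 4 Separations and Lower Bounds

### 4.1 Surrogates of Order One Can Be Vacuous

A better surrogate bound cannot replace the passage to higher order. Call $\beta(S,g)$ a *surrogate bound* if, for every $D$, with probability at least $1-\delta$,
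$$g(D)\le\beta(S,g)\quad\text{for all }g:\mathcal Z\to[0,1].$$
Hold-out, cross-fitting, compression and PAC-Bayes bounds all have this form, with $\beta=1$ on the functions they do not cover. We allow $\beta$ to be designed with full knowledge of $\mu$ and of the training algorithm.

The earlier certificates in Table 1 add to $\beta(S,g)$ an upper confidence bound on $d_\mu(f,g)$ or on a larger quantity. We grant them the exact value of $d_\mu(f,g)$ and the best choice of $g$.

**Theorem 7.** *Let $\delta\le1/9$ and $n=q^4$ for an integer $q\ge2$. For binary labels and the zero-one loss, there are a marginal $\mu$, a finite family of distributions in $\mathcal K_\mu$, and a deterministic training algorithm whose output $f$ always has risk $1/2$ under these distributions, such that:*

*(a) For every surrogate bound $\beta$, there is a distribution in the family under which, with probability at least $1-3\sqrt\delta$,*
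$$\inf_{g:\mathcal Z\to[0,1]}\big[\beta(S,g)+d_\mu(f,g)\big]\ge1-n^{-1/4}.$$

*(b) With a surrogate of order $n^{3/4}$ and $m=n^3$, Theorem 3 gives a certificate that is valid with probability at least $1-2\delta$ for every distribution. Under each member of the family, with probability at least $1-\delta$, it is at most*
$$\tfrac12+O\big(n^{-1/4}\ln(1/\delta)\big).$$

### 4.2 The Factor 2 Is Optimal

**Theorem 8.** *Let $\varepsilon\in(0,1/4]$ and $\gamma>0$. There are $C$, a loss and $n_0$ with the following property. For all $n\ge n_0$ and all $m$, there are a finite class $\mathcal F$ and a marginal $\mu$ such that:*

*(a) A $(\frac12+2\varepsilon,\gamma)$-oracle certificate exists for $\mu$.*

*(b) Let $\mathcal C(S,U,f)$ be any certificate that is valid with probability at least $1-\delta$ for every distribution and every training algorithm. For some $D\in\mathcal K_\mu$ and $f\in\mathcal F$, its slack is at least $1-2\varepsilon$ with probability at least $1-\delta-\varepsilon$.*

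Hence no method whose unlabeled sample size is independent of the class can replace the factor 2 in Theorem 6 by a smaller constant.

## 5 Conclusion

Surrogates of higher order extend disagreement bounds to problems on which no predictor is an adequate surrogate. They also determine the cost of replacing a known marginal by an unlabeled sample of class-independent size, which is a factor of 2 in slack in the worst case.

Several limitations remain. Computing $M_U$ is NP-hard already for $k=2$, where it includes MAX-CUT, although any upper bound on it preserves validity. We do not claim better numerical certificates on the usual benchmarks, nor that a cubic number of unlabeled points is necessary. Theorem 6 loses a factor of ten in failure probability, and its benchmark is the slack that an oracle guarantees for each target over all label distributions.

## A Theoretical Results From the Literature

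**Theorem S1 (Hoeffding, 1963).** *For $\Phi:\mathcal Z^k\to[0,1]$, a sample $Z\sim D^m$ with $m\ge k$, and $t>0$,*
$$\Pr\big(\widehat\Phi(Z)\le\Phi(D)-t\big)\le e^{-2\lfloor m/k\rfloor t^2}\le e^{-mt^2/k}.$$
*The same bound holds for the upper tail.*

**Theorem S2 (McDiarmid, 1989).** *If a function of $m$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/(mc^2)}$.*

**Theorem S3 (Hoeffding, 1963; Langford, 2005).** *Let $V_1,\dots,V_m\in[0,1]$ be i.i.d. with mean $p$. With probability at least $1-\delta$, $p\le\mathrm{kl}^{-1}(\frac1m\sum_iV_i,\frac1m\ln\frac1\delta)$. If the $V_i$ are binary, then with probability at least $1-\delta$, $p\le\overline{\mathrm{Bin}}(\sum_iV_i,m,\delta)$.*

We also use two standard facts. For independent $X_1,\dots,X_j$, mutual information satisfies $\sum_iI(X_i;W)\le I(X_1,\dots,X_j;W)$. The Hellinger distance, defined by $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, satisfies $H^2\le\min\{2,\mathrm{KL}(P\|P')\}$. Factoring $dP-dP'$ and applying Cauchy–Schwarz gives
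$$|\mathbb E_P\xi-\mathbb E_{P'}\xi|\le H\cdot\big(\|\xi\|_{L^2(P)}+\|\xi\|_{L^2(P')}\big).\tag{3}$$

## B Proofs of the Main Results

### B.1 Proof of Lemma 4

We extend an optimal labeling greedily, as in Mathieu and Schudy (2008), and approximate the greedy score from subsamples, as in Goldreich et al. (1998). The faster rate comes from chaining over the subsample size with an information bound at each level, in the spirit of Asadi et al. (2018).

Symmetrizing $\Phi$ changes neither $M_U$ nor $M_\mu$, so assume that $\Phi$ is symmetric. Assume also $m\ge2$, since the claim is otherwise trivial. Put $a_m=\mathbb E\,M_U(\Phi)$. Changing one input changes $M_U(\Phi)$ by at most $k/m$. By Theorem S2, it suffices to prove
$$a_m\le M_\mu(\Phi)+28\Lambda k^{3/2}\log_2(4m)/\sqrt m.\tag{4}$$

**Step 1: the limit.** We show that $\limsup_m a_m\le M_\mu(\Phi)$.

Suppose first that $\Phi$ depends on the inputs only through their cells in a finite partition of $\mathcal X$. Let $v_m$ be the total variation distance between the empirical and true distributions of the cell. Given $\mathbf y$, define $D'\in\mathcal K_\mu$ by using in each cell the label frequencies of $U^{\mathbf y}$, with an arbitrary choice in empty cells. The laws of the pair (cell, label) under $D'$ and under $U^{\mathbf y}$ are at distance $v_m$. Sampling $k$ indices with or without replacement gives laws at distance at most $k^2/m$. Hence
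$$M_U(\Phi)\le M_\mu(\Phi)+kv_m+k^2/m,$$
and $\mathbb Ev_m\to0$.

For general $\Phi$ and $\eta>0$, approximation by step functions on rectangles gives a $[0,1]$-valued $\Phi'$ of the above kind with $\mathbb E_{\mu^k}\max_{y_1,\dots,y_k}|\Phi-\Phi'|\le\eta$. Replacing $\Phi$ by $\Phi'$ changes both $a_m$ and $M_\mu$ by at most $\eta$. Letting $\eta\to0$ proves the claim.

**Step 2: adding one point.** Draw $X_1,\dots,X_m\sim\mu$ independently. Choose $(Y_1,\dots,Y_m)$ uniformly among the maximizing labelings. The pairs $Z_i=(X_i,Y_i)$ are then exchangeable.

Let $\phi(z)$ be the average of $\Phi(z,Z_I)$ over the $(k-1)$-subsets $I$ of $\{1,\dots,m-1\}$, and let $\psi(x)=\max_y\phi(x,y)$. By exchangeability,
$$a_m=\mathbb E\,\phi(Z_m)\le\mathbb E\,\psi(X_m).$$

Add an independent point $X'\sim\mu$, with a label attaining $\psi(X')$. It belongs to a fraction $k/(m+1)$ of the $k$-subsets of the enlarged sample. Among those subsets, a fraction $(k-1)/m$ also contains $Z_m$. The average of $\Phi$ over the subsets containing the new point is therefore at least $\psi(X')-k/m$. This gives
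$$a_m-a_{m+1}\le\frac k{m+1}\Big(\mathbb E\,\psi(X_m)-\mathbb E\,\psi(X')+\frac km\Big).\tag{5}$$

**Step 3: approximating $\psi$.** Draw uniform $(k-1)$-subsets $I_1,I_2,\dots$ of $\{1,\dots,m-1\}$, independently of each other and of everything else. Set
$$W_s=(I_t,Z_{I_t})_{t\le s},\qquad\psi_s(x)=\max_y\frac1s\sum_{t=1}^s\Phi\big((x,y),Z_{I_t}\big).$$
Conditionally on $Z_1,\dots,Z_m,X'$, the summands are i.i.d. with mean $\phi(x,y)$. For both $x=X_m$ and $x=X'$, Hoeffding's inequality and a union bound over $y$ give
$$\mathbb E\big(\psi_s(x)-\psi(x)\big)^2\le\int_0^\infty\min\{1,2Ce^{-2su}\}\,du=\frac\Lambda{2s}.\tag{6}$$

**Step 4: a small subsample says little about $X_m$.** Condition on $I_1,\dots,I_s$, and let $J$ be their union, so that $|J|\le sk$ and $m\notin J$. By exchangeability and independence of the inputs,
$$(m-|J|)\,I(X_m;Z_J)\le I(X_{J^c};Z_J)=I(X_{J^c};Y_J\mid X_J)\le|J|\ln C .$$
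Thus $I(X_m;W_s)\le2sk\ln C/m$ whenever $sk\le m/2$.

Let $H_s$ be the Hellinger distance between the laws of $(W_s,X_m)$ and $(W_s,X')$. Their relative entropy is $I(X_m;W_s)$. Using $H_s^2\le2$ when $sk>m/2$, we obtain for all $s$
$$H_s^2\le4\Lambda sk/m.\tag{7}$$

**Step 5: chaining.** For a random function $\xi$, write $\Gamma(\xi)=\mathbb E\,\xi(X_m)-\mathbb E\,\xi(X')$. The function $\psi_{2s}-\psi_s$ is determined by $W_{2s}$. By (3), (6) and (7),
$$\Gamma(\psi_{2s}-\psi_s)\le\sqrt{\frac{8\Lambda sk}m}\cdot2\Big(\sqrt{\frac\Lambda{2s}}+\sqrt{\frac\Lambda{4s}}\Big)\le7\Lambda\sqrt{\frac km}.$$

Let $L=\lceil\log_2m\rceil$. By (3) and (7), $\Gamma(\psi_1)\le4\sqrt{\Lambda k/m}$. By (6), $\Gamma(\psi-\psi_{2^L})\le\sqrt{2\Lambda/m}$. These two terms and $k/m$ add up to at most $7\Lambda\sqrt{k/m}$. Telescoping over $s=1,2,4,\dots,2^{L-1}$ and using $L+1\le\log_2(4m)$ in (5) gives
$$a_m-a_{m+1}\le7\Lambda k^{3/2}\,\frac{\log_2(4m)}{(m+1)\sqrt m}.$$

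This holds at every sample size $j\ge m$. Since $\frac1{(j+1)\sqrt j}\le\int_j^{j+1}u^{-3/2}du$,
$$\sum_{j\ge m}\frac{\log_2(4j)}{(j+1)\sqrt j}\le\int_m^\infty\frac{\log_2(4u)}{u^{3/2}}\,du=\frac{2\log_2(4m)+4/\ln2}{\sqrt m}\le\frac{4\log_2(4m)}{\sqrt m}.$$
Summing the increments and applying Step 1 proves (4). ∎

### B.2 Proofs of Theorem 3 and Corollary 5

Regard $U$ as a sample from $D^m$ whose labels are hidden. The hidden labeling takes part in the maximum defining $M_U$. By Theorem S1, every $\Phi:\mathcal Z^k\to[0,1]$ therefore satisfies
$$\Pr\big(M_U(\Phi)\le\Phi(D)-t\big)\le e^{-mt^2/k}.\tag{8}$$

Condition on $f$ and $G$, and take
$$\Phi(z_1,\dots,z_k)=\tfrac12\big[1+\ell(f(x_1),y_1)-G(z_1,\dots,z_k)\big].$$
Then $d_U(f,G)=2M_U(\Phi)-1$ and $d_\mu(f,G)=2M_\mu(\Phi)-1$. So (1) follows from (8), and (2) follows from Lemma 4.

For the converse, the law of $\Delta(U)$ is the same for all $D\in\mathcal K_\mu$. Hence $\Pr(\Delta(U)\ge c)\ge1-\delta$ for every $c<d_\mu(f,G)$. Let $c$ increase to $d_\mu(f,G)$.

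For the corollary, $\mathcal L_D(f)-\mathbb E_{h\sim Q}\mathcal L_D(h)\le\mathbb E_\mu\max\{\varphi,0\}$. Apply Theorem S3 to $\max\{\varphi,0\}/\lambda$, or to $\varphi$ in the binary case. ∎

### B.3 Proof of Theorem 6

Both $T_0$ and $T_f$ have order at most $k=2n+r$. The assumption on $m$ implies $m\ge k$ and $e^{-m\gamma^2/k}\le\gamma$.

**(a)** Let $T$ be a statistic of order at most $k$, and let $0<p<1-\gamma$. Let $t^*$ be the least $t$ with $\Pr_D(T>t)\le p+\gamma$. Then $\Pr_D(T\ge t^*)\ge p+\gamma$. If $\tau_U^p(T)<t^*$, then $M_U(\mathbb 1[T\ge t^*])\le p$. By (8),
$$\Pr\big(\tau_U^p(T)<t^*\big)\le\gamma.\tag{9}$$
Denote by $t_0$ the threshold for $T_0$ with $p=3\gamma$, and by $t_f$ the threshold for $T_f$ with $p=1/4$.

We now use a ghost sample argument. By Markov's inequality, with probability at least $1-8\gamma$ the training set satisfies
$$\Pr_{S_2}\big(T_0(S,S_2)>t_0\big)\le\tfrac12 .$$
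Fix such an $S$ and the target $f$, and draw fresh independent samples $S_2,S_3$ from $D$. The three events
$$T_0(S,S_2)>t_0,\qquad T_f(S_2,S_3)>t_f,\qquad\mathcal L_D(f)>\widehat{\mathcal L}_{S_3}(f)+\varepsilon$$
have total probability at most $\frac12+(\frac14+\gamma)+e^{-4}<1$. Some pair $(S_2,S_3)$ avoids all three, and so
$$\mathcal L_D(f)\le\widehat{\mathcal L}_{S_3}(f)+\varepsilon\le B(S_2,f)+t_f+\varepsilon\le B(S,f)+w(f)+t_0+t_f+\varepsilon .$$
Apply (9) to $T_0$ and, conditionally on $(S,f)$, to $T_f$. The total failure probability is at most $10\gamma=\delta$.

**(b)** Let $D'\in\mathcal K_\mu$. If both $S_1$ and $S_2$ satisfy the event of Definition 2, then for all $f'$,
$$B(S_2,f')\le\mathcal L_{D'}(f')+w(f')\le B(S_1,f')+w(f').$$
Hence $M_\mu(\mathbb 1[T_0>0])\le2\gamma$. For fixed $f$, Definition 2 and Hoeffding's inequality give $M_\mu(\mathbb 1[T_f>\varepsilon])\le\gamma+e^{-4}$.

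By Lemma 4, with probability at least $1-2\gamma$,
$$M_U(\mathbb 1[T_0>0])\le3\gamma,\qquad M_U(\mathbb 1[T_f>\varepsilon])\le2\gamma+e^{-4}\le\tfrac14 .$$
On this event, $\tau_U^{3\gamma}(T_0)\le0$ and $\tau_U^{1/4}(T_f)\le\varepsilon$. Finally, $B(S,f)\le\mathcal L_D(f)+w(f)$ with probability at least $1-\gamma$. Adding these bounds proves (b). ∎

### B.4 Proof of Theorem 7

The construction combines linear interpolation, used for lower bounds by Gastpar et al. (2024), with the fact that structure can be detected before it can be learned (Kong and Valiant, 2018).

Let $N=q^5$, and let $t\ge1$ be the integer with $\sqrt\delta<2^{-t}\le2\sqrt\delta$. Labels lie in $\mathbb F_2$. Under $\mu$, the input
$$x=(i,u,s)\in\{1,\dots,N\}\times\mathbb F_2^{n+t}\times\mathbb F_2$$
is uniform. We call $i$ the cell of $x$. For $\sigma\in\mathbb F_2^N$, the distribution $D_\sigma\in\mathcal K_\mu$ has label $y=s+\sigma_i$.

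The algorithm computes the lexicographically first $\hat\theta(S)$ that solves $\langle\theta,u\rangle=y$ on all training points, or takes $\hat\theta(S)=0$ if there is no solution. It returns $f(x)=1+\langle\hat\theta(S),u\rangle$. Since $f$ ignores $s$, its risk under every $D_\sigma$ is $1/2$.

**(a)** Define $D'_{\sigma,\theta}$ by drawing $(i,u)$ uniformly and setting $y=\langle\theta,u\rangle$ and $s=y+\sigma_i$. Call $(\sigma,S)$ *bad* if the linear system is solvable and $\beta(S,g)<g(D'_{\sigma,\hat\theta(S)})$ for some $g$.

A solvable sample $S$ in the support of $D_\sigma^n$ is exactly $2^n$ times more likely under $D'_{\sigma,\hat\theta(S)}$ than under $D_\sigma$. Summing over the $2^{n+t}$ possible values of $\hat\theta(S)$ and using the validity of $\beta$ gives
$$\Pr_{S\sim D_\sigma^n}\big((\sigma,S)\text{ is bad}\big)\le2^{n+t}\,2^{-n}\delta=2^t\delta .$$
The $n$ vectors $u$ are linearly independent with probability at least $1-2^{-t}$, and in that case the system is solvable.

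Now draw $\sigma$ uniformly and $S\sim D_\sigma^n$. Let $\bar\sigma$ be $\sigma$ flipped on every cell that $S$ does not visit. Then $(\bar\sigma,S)$ has the same law as $(\sigma,S)$. With probability at least
$$1-2^{-t}-2^{t+1}\delta\ge1-3\sqrt\delta,$$
the system is solvable and neither pair is bad.

On the unvisited cells, the equal mixture of $D'_{\sigma,\hat\theta(S)}$ and $D'_{\bar\sigma,\hat\theta(S)}$ has input distribution $\mu$ and label $1+f(x)$. The visited cells have mass at most $n/N=1/q$. On the above event, every $g$ therefore satisfies
$$\beta(S,g)\ge\mathbb E_\mu\,g(x,1+f(x))-1/q .$$
Labeling each $x$ by $1+f(x)$ defines a member of $\mathcal K_\mu$, so
$$d_\mu(f,g)\ge1-\mathbb E_\mu\,g(x,1+f(x)).$$
Adding the two inequalities proves the bound for random $\sigma$, and hence for some fixed $\sigma$.

**(b)** Two examples *conflict* if they lie in the same cell and have different values of $y+s$. Let $k=q^3$, let $\nu$ count the conflicting pairs among $k$ examples, and put $G=\frac12+\frac12\mathbb 1[\nu>0]$.

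Cut $S$ into $q$ blocks of size $k$, and let $j$ count the blocks that contain a conflict. By Theorem S3, for every $D$, with probability at least $1-\delta$,
$$G(D)\le\tfrac12+\tfrac12\overline{\mathrm{Bin}}(j,q,\delta).$$
Substituting this into (1) defines the certificate. Under $D_\sigma$ we have $j=0$, so this term is at most $\frac12+\frac{\ln(1/\delta)}{2q}$.

To bound $d_\mu(f,G)$, take any $D'\in\mathcal K_\mu$. Let $p_i\le1/2$ be the conditional probability of the less likely value of $y+s$ in cell $i$, and let $p$ be the average of the $p_i$. For a suitable $\sigma$, the label differs from $s+\sigma_i$ with probability $p$. Thus $\mathcal L_{D'}(f)\le\frac12+p$.

A given pair conflicts with probability $\pi=N^{-2}\sum_i2p_i(1-p_i)\ge p/N$. Two pairs sharing one example both conflict with probability at most $\pi/N$, and disjoint pairs are independent. Hence
$$\mathbb E\nu\ge\frac{k^2p}{4N},\qquad\operatorname{Var}\nu\le\Big(1+\frac{2k}N\Big)\mathbb E\nu\le3\,\mathbb E\nu .$$
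Chebyshev's inequality gives $p\Pr(\nu=0)\le12N/k^2=12/q$. Since $p\le1/2$,
$$\mathcal L_{D'}(f)-G(D')\le p-\tfrac12\Pr(\nu>0)\le p\Pr(\nu=0)\le12/q .$$
So $d_\mu(f,G)\le12/q$. With $m=q^{12}$, the sampling errors in (1) and (2) are $O(\ln(1/\delta)/q)$, which completes the proof. ∎

### B.5 Proof of Theorem 8

Let $R=\lceil2/\varepsilon\rceil$ and $C=R^2$. An input is a list of labels $x=(a_j,b_j)_{j\le J}$, where $J$ is chosen below. Under $\mu$, all $2J$ coordinates are independent and uniform. The targets are $f_j(x)=e_{a_j}-e_{b_j}\in\mathbb R^C$, where $e_y$ is a standard basis vector. The loss is $\ell(v,y)=(1-v_y)/2$, clipped to $[0,1]$. With $p_j=\Pr(y=a_j)$ and $p'_j=\Pr(y=b_j)$,
$$\mathcal L_D(f_j)=\tfrac12(1-p_j+p'_j).$$

**(a)** Let $D\in\mathcal K_\mu$. Two distinct coordinates coincide with probability $1/C$. If $R$ coordinates each equaled $y$ with probability more than $\varepsilon$, Bonferroni's inequality would give $1\ge R\varepsilon-\binom R2/C\ge3/2$. So fewer than $R$ indices $j$ satisfy $\max\{p_j,p'_j\}>\varepsilon$. Call these indices *heavy*.

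Let $\hat p_j$ be the frequency of $y=a_j$ in $S$. Choose $n_0$ with $2Re^{-2n_0\varepsilon^2}\le\gamma$. With probability at least $1-\gamma$, every heavy index has $|\hat p_j-p_j|\le\varepsilon$. On this event, for heavy and non-heavy indices alike,
$$-\varepsilon\le1-p'_j+p_j-\hat p_j\le1+\varepsilon .$$
The middle expression equals $2[1-\hat p_j/2-\mathcal L_D(f_j)]$. Therefore $B(S,f_j)=\min\{1,\,1-\hat p_j/2+\varepsilon\}$ is a $(\frac12+2\varepsilon,\gamma)$-oracle certificate, for every $J$.

**(b)** Call *column $j$* the values of $(a_j,b_j)$ on all $n+m$ observed inputs. It lies in a finite set $\Omega$ that does not depend on $J$. We compare two experiments.

*Experiment 0.* Draw $j^*$ uniformly. Inputs follow $\mu$, the label is $y=a_{j^*}$, and the target is $f_{j^*}$. Its true loss is $1/(2C)\le\varepsilon$.

*Experiment 1.* Draw a uniform list of $K$ distinct special indices. The label $y$ is uniform. Given $y$, the coordinates are independent. For special $j$, the coordinate $b_j$ copies $y$ with probability $1-\varepsilon$ and is otherwise uniform. All other coordinates are uniform. Each special target then has true loss at least $1-\varepsilon$.

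The training algorithm in Experiment 1 draws $\mathbf v\in\mathcal Y^n$ uniformly. It returns $f_{j^*}$ for the first special index $j^*$ whose $a$-values on $S$ equal the training labels and whose $b$-values on $S$ equal $\mathbf v$. If there is none, it returns any special target. Each special index qualifies independently with probability at least $(\varepsilon/C^2)^n$, given the labels and $\mathbf v$. Fix $K$ so that the search fails with probability at most $\varepsilon/2$.

Up to that failure, the triple formed by $j^*$, the training labels and column $j^*$ has the same law in both experiments. Indeed, the index and the labels are uniform, the $a$-values on $S$ equal the labels, and all other entries of the column are independent and uniform.

In Experiment 0, the other $J-1$ columns are independent and uniform on $\Omega$. In Experiment 1, condition also on the contents of the other special columns. The remaining columns are then independent and uniform, except that $K-1$ prescribed symbols have been written at distinct uniform positions.

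Writing one prescribed symbol at a uniform position gives a likelihood ratio equal to $|\Omega|$ times the frequency of that symbol. This ratio has variance at most $|\Omega|/(J-1)$. Write the symbols one at a time at independent positions, and account for repeated positions. The triangle inequality bounds the total variation distance from the uniform law by
$$K\sqrt{|\Omega|/(J-1)}+K^2/(J-1).$$
Choose $J$ so that this is at most $\varepsilon/2$.

The two laws of $(S,U,f)$ are now within total variation distance $\varepsilon$. In Experiment 1, validity forces $\mathcal C(S,U,f)\ge1-\varepsilon$ with probability at least $1-\delta$. The same event has probability at least $1-\delta-\varepsilon$ in Experiment 0, and hence for some fixed $j^*$. There the true loss is at most $\varepsilon$, so the slack is at least $1-2\varepsilon$. ∎
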